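\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbf E}
\newcommand{\Lop}{\mathcal L}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\mLS}{\mathrm{mLS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sampling Line-Graph Colorings:\\ An Elementary Proof by a Two-Site Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
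\maketitle

\begin{abstract}
Haqi proved that Glauber dynamics for $q$-colorings of an $n$-vertex line
graph of maximum degree $\Delta$ has mixing time
$O_\Delta(n\log(n/\varepsilon))$ when $q\geq\Delta+5$. We give a short,
self-contained proof of the full theorem, including its spectral-gap,
influence, and modified log-Sobolev bounds. We keep Haqi's variance
estimate and prove it in condensed form. The entropy theorem of Chen, Liu,
and Vigoda, on which the original proof depends, is replaced by one
recursion that involves two vertices at a time. The same argument covers
every $q$ and gives a modified log-Sobolev bound independent of $q$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Glauber dynamics samples a proper $q$-coloring of a graph by repeatedly
picking a uniform vertex and giving it a uniform color among those absent
from its neighbors. On a graph with $n$ vertices and bounded maximum degree
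$\Delta$, one hopes for convergence in $O(n\log n)$ steps when $q$ is only
slightly larger than $\Delta$. A spectral gap of order $1/n$ gives only
$O(n^2)$ steps through the usual estimate. Reaching $O(n\log n)$ normally
takes a second, longer argument about entropy.

We consider the line graph $G=L(H)$ of a finite simple graph $H$. Its
vertices are the edges of $H$, and two of them are adjacent if they meet,
so coloring $G$ amounts to edge-coloring $H$. The symbol $\Delta$ always
refers to $G$. For these graphs Haqi~\cite{Haqi} found a short proof of the
spectral gap and obtained optimal mixing from a general theorem of Chen,
Liu, and Vigoda~\cite{CLV}. We show that the second step also has a short
direct proof.

\subsection{Results}

Write $P_\GL$ for the transition matrix of the dynamics. For a feasible
pinning $\tau$, write $P^\tau_\GL$ for the dynamics on the unpinned
vertices and $\Psi^\tau$ for the influence matrix. The definitions are in
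Sections~\ref{sec:prelim} and~\ref{sec:si} and agree with those
of~\cite{Haqi}.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $G$ be the line graph of a finite simple graph. Suppose that $G$ has
$n\geq1$ vertices and maximum degree $\Delta$, and that $q\geq\Delta+5$ is
an integer. Put
\[
 \kappa=q-\Delta-4,\qquad \eta=\frac{\Delta+4}{\kappa},\qquad
 K=8(\Delta+5)^6,\qquad C_\Delta=(\Delta+9)e^K.
\]
Every feasible pinning $\tau$ that leaves $k\geq1$ vertices unpinned,
including the empty pinning, satisfies
\begin{equation}
 \gap(P^\tau_\GL)\geq\frac{\kappa}{kq},\qquad
 \lambda_{\max}(\Psi^\tau)\leq\eta.
 \label{eq:main-gap}
\end{equation}
Moreover,
\begin{equation}
 \rho_\mLS(P_\GL)\geq\frac{e^{-K}}{n},
 \label{eq:main-mlsi}
\end{equation}
and for $0<\varepsilon<1/2$,
\begin{equation}
 t_\mix(P_\GL,\varepsilon)\leq
 \min\left\{C_\Delta n\log\frac n\varepsilon,\;
 \left\lceil\frac{nq}{\kappa}
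 \left(\frac n2\log q+\log\frac1{2\varepsilon}\right)\right\rceil\right\}.
 \label{eq:main-mix}
\end{equation}
\end{theorem}

This contains every assertion of the main theorem of~\cite{Haqi}, and two
constants are better. There, the modified log-Sobolev bound may depend on
$q$, and the bound on $C_\Delta$ is doubly exponential in $\Delta$.
Our only outside tools are the finite-dimensional spectral theorem and the
inequalities of Jensen, Cauchy--Schwarz, and Pinsker.

\subsection{Prior work}

Jerrum~\cite{Jerrum} proved rapid mixing on all graphs for $q>2\Delta$.
On line graphs, the matrix trickle-down method of Abdolazimi, Liu, and
Oveis Gharan~\cite{ALG} led to the threshold $(1+o(1))\Delta$ of Wang,
Zhang, and Zhang~\cite{WZZ}. Haqi~\cite{Haqi} reached $\Delta+5$ with the
discrete Bochner method of Boudou, Caputo, Dai Pra, and Posta~\cite{BCDP},
following its recent use by G\"obel et al.~\cite{GJMPS} and Chen and
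Liu~\cite{CL}.

Two later results treat general graphs. Mizgerd~\cite{Miz} proves
relaxation time $O_\Delta(n)$ and mixing time $O_\Delta(n^2)$ for
$q\geq\Delta+2$, with polynomial dependence on $\Delta$, and reports an
independent proof of polynomial mixing by Shao and Shi. Boban et
al.~\cite{BCF} prove $O_\delta(n\log n)$ mixing for
$q\geq(1+\delta)\Delta$ and large $\Delta$. Neither statement contains
Theorem~\ref{thm:main}.

After the gap estimate, Haqi's proof uses three outside results. The
universality theorem of Anari et al.~\cite{AJKPV} gives spectral
independence, the theorem of Chen, Liu, and Vigoda~\cite{CLV} gives entropy
decay, and Jerrum's coupling makes the mixing bound uniform for
$q>2\Delta$. Most of the work lies in the second result. Its proof first
factorizes entropy into random blocks of linear size by a local-to-global
argument. It then shows that a random block shatters into small components,
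bounds the tensorization constant of each component, and sums over
component sizes. Blanca et al.~\cite{BCC} reformulate that proof without
simplicial complexes. Other routes from spectral independence to entropy
factorization appear in~\cite[Section~8]{BCF} and in the recent
preprints~\cite{DF,RR}. They address more general settings than ours.

Several of our steps are borrowed, although all are proved here.
Section~\ref{sec:gap} is Haqi's argument, arranged as one inequality for
each pair of vertices. Section~\ref{sec:si} tests the gap on additive
functions, as in~\cite{AJKPV}; the observation that isolated vertices cost
nothing there is also used in~\cite{BCF}. The comparison of consecutive
entropy increments, and the estimate~\eqref{eq:loss} that starts it, come
from Cryan, Guo, and Mousa~\cite{CGM} and from~\cite{CLV}. The connectivity
argument and the warm start are standard. Our contribution is to
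combine~\eqref{eq:charge} with an exchange of two consecutive vertices to
obtain the recursion~\eqref{eq:recursion}. We do not know of an earlier
appearance of this recursion.

\subsection{Proof overview}

Expanding the square of the recoloring Laplacian gives a Poincar\'e
inequality under every pinning (Section~\ref{sec:gap}). We apply it to two
kinds of functions: sums of one-vertex functions (Section~\ref{sec:si}),
and functions of two vertices (Section~\ref{sec:mix}).

To treat entropy, reveal the colors in a random order and let $\delta_j$
be the average entropy of a test function gained at step $j$. The total
entropy is $\sum_j\delta_j$, and a Glauber update removes at least
$\delta_n$. It therefore suffices to show $\delta_j=O(\delta_n)$, where
constants may depend on $\Delta$. Spectral independence bounds the ratio
$\delta_j/\delta_{j+1}$ by $1+O(1/(n-j))$. The product of these factors
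grows with $n$, which is why the argument of~\cite{CLV} stops while
linearly many vertices are still hidden.

However, only vertices with a hidden neighbor contribute to the loss. The
Poincar\'e inequality charges this contribution to the next increment, in
the event that the vertices in positions $j$ and $j+1$ are adjacent. Given
the set of the first $j$ vertices and the next vertex, that event has
probability at most $\Delta/j$. The ratio is thus also at most $1+O(1/j)$.
Together the two bounds give $1+O(1/n)$ at \emph{every} step, so the
recursion runs to the last vertex. No blocks or component estimates are
needed.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Coloring measures and Markov chain conventions}

The hypotheses and notation of Theorem~\ref{thm:main} hold throughout. We
also set
\begin{equation}
 C=\frac q\kappa=1+\eta\leq\Delta+5,\qquad b=\frac1{q(\Delta+1)^2}.
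 \label{eq:constants}
\end{equation}
Write $G=L(H)$ and $V=E(H)$. A vertex $v\in V$ is a two-element subset of
$V(H)$. Hence $|u\cap v|$ equals $2$ if $u=v$, equals $1$ if $u\sim v$, and
vanishes otherwise.

Let $\mu$ be uniform on the set $\Omega$ of proper $q$-colorings of $G$,
which is nonempty by greedy coloring. A \emph{feasible pinning} $\tau$ is
the restriction of a member of $\Omega$ to a set $S\subseteq V$. The
vertices of $U=V\setminus S$ are \emph{free}, and $\mu^\tau$ is uniform on
the set $\Omega^\tau\subseteq\Omega$ of extensions of $\tau$. Inner
products, norms, variances, and covariances with subscript $\tau$ refer to
$\mu^\tau$. Without a subscript they refer to $\mu$, as does $\E$.

A color is \emph{available} at $v$ in $\sigma$ if no neighbor of $v$, free
or pinned, has it. The number $a_v(\sigma)$ of available colors does not
depend on $\sigma_v$, and
\[
 \kappa+4=q-\Delta\leq a_v\leq q.
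\]
Let $P_v$ average a function over the available colors at $v$. For
$v\in U$, this is the orthogonal projection in $L^2(\mu^\tau)$ onto the
functions of the colors outside $v$. In particular,
\begin{equation}
 \norm{f-P_vf}_\tau\leq\norm{f-h}_\tau
 \qquad\text{if $h$ does not depend on $\sigma_v$.}
 \label{eq:projection}
\end{equation}
For $k=|U|\geq1$, put $P^\tau_\GL=k^{-1}\sum_{v\in U}P_v$; the empty
pinning gives $P_\GL$. With $\Ent f=\E[f\log f]-\E f\log\E f$ and natural
logarithms, define
\[
 \gap(P^\tau_\GL)=\inf_f\frac{\sum_{v\in U}\norm{f-P_vf}_\tau^2}{k\Var_\tau f},
 \qquad
 \rho_\mLS(P_\GL)=\inf_{f>0}\frac{\ip f{(I-P_\GL)\log f}}{\Ent f},
\]
where $f$ ranges over nonconstant functions. The mixing time
$t_\mix(P_\GL,\varepsilon)$ is the least $t$ for which
$\norm{P_\GL^t(\sigma,\cdot)-\mu}_\TV\leq\varepsilon$ for all
$\sigma\in\Omega$.

If the current coloring has density $f$ with respect to $\mu$, the next
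one has density $P_\GL f$, by reversibility. The Cauchy--Schwarz and
Pinsker inequalities give
\begin{equation}
 4\norm{f\mu-\mu}_\TV^2\leq\Var f,\qquad
 2\norm{f\mu-\mu}_\TV^2\leq\Ent f.
 \label{eq:tv}
\end{equation}

\subsection{Clearing a color}

One operation yields both connectivity and a lower bound on marginals.

\begin{lemma}
\label{lem:clear}
For every feasible pinning $\tau$, the set $\Omega^\tau$ is connected under
recolorings of one free vertex. If $v$ is free and
$\mu^\tau(\sigma_v=c)>0$, then $\mu^\tau(\sigma_v=c)\geq b$.
\end{lemma}
\begin{proof}
Fix such $v$ and $c$, and let $\sigma\in\Omega^\tau$. Let $R$ be the set of
neighbors of $v$ colored $c$ in $\sigma$. They are all free, and
$|R|\leq2$ because each endpoint of $v$ meets at most one of them. Give
each member of $R$ in turn its least available color other than $c$, and
then give $v$ the color $c$.

We can recover $\sigma$ from the result, the old color $\sigma_v$, and $R$.
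There are at most $q\bigl(1+\Delta+\binom\Delta2\bigr)\leq1/b$ choices for
$(\sigma_v,R)$, which proves the marginal bound.

To move from $\sigma$ toward another $\sigma'\in\Omega^\tau$, apply the
operation at a vertex with $\sigma_v\neq\sigma'_v$, taking $c=\sigma'_v$.
The vertices of $R$ already disagreed with $\sigma'$, so the number of
disagreements decreases.
\end{proof}

\section{Spectral gaps}
\label{sec:gap}

The next lemma is the gap bound in~\eqref{eq:main-gap}. The argument is
due to Haqi~\cite{Haqi}.

\begin{lemma}
\label{lem:poincare}
For every feasible pinning $\tau$ with free set $U$ and every
$f:\Omega^\tau\to\mathbb R$,
\[
 \Var_\tau f\leq C\sum_{v\in U}\norm{f-P_vf}_\tau^2.
\]
\end{lemma}
\begin{proof}
Put $\Lop_v=a_v(I-P_v)$ and $\Lop=\sum_{v\in U}\Lop_v$. Multiplication by
$a_v$ commutes with $P_v$, so $\Lop_v$ is self-adjoint and positive
semidefinite, and $\Lop_v^2=a_v\Lop_v\succeq(\kappa+4)\Lop_v$. Let
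$g_{v,c}(\sigma)$ be the change in $f$ when $v$ is recolored $c$ in
$\sigma$, or zero if $c$ is unavailable. Then
\[
 \Lop_vf=-\sum_cg_{v,c},\qquad
 2\ip f{\Lop_vf}_\tau=\sum_c\norm{g_{v,c}}_\tau^2.
\]
We claim that for all $u,v\in U$,
\begin{equation}
 \ip{\Lop_uf}{\Lop_vf}_\tau\geq
 \kappa\one_{u=v}\ip f{\Lop_vf}_\tau
 +|u\cap v|\sum_c\ip{g_{u,c}}{g_{v,c}}_\tau.
 \label{eq:pair}
\end{equation}
For $u=v$ this is the bound on $\Lop_v^2$ above. For $u\neq v$, two
available moves $u\leftarrow c$ and $v\leftarrow d$ can be made together
unless $u\sim v$ and $c=d$. The left side of~\eqref{eq:pair} minus the
right side is therefore
\[
 \frac1{|\Omega^\tau|}\sum_{(\sigma,c,d)}(f_{10}-f_{00})(f_{01}-f_{00}).
\]
Here $f_{00},f_{10},f_{01},f_{11}$ are the values of $f$ after applying to
$\sigma$ neither move, the first, the second, or both, and the sum runs
over triples for which all four colorings are proper. This set of triples
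is preserved by exchanging $\sigma_u$ with $c$ and by exchanging $\sigma_v$
with $d$. Averaging over these symmetries turns the summand into
$\frac14(f_{00}-f_{10}-f_{01}+f_{11})^2\geq0$. This proves~\eqref{eq:pair}.

Sum~\eqref{eq:pair} over $u$ and $v$, counting $|u\cap v|$ one endpoint at
a time:
\[
 \norm{\Lop f}_\tau^2\geq\kappa\ip f{\Lop f}_\tau
 +\sum_c\sum_{x\in V(H)}\Bigl\lVert\sum_{v\in U:\,x\in v}g_{v,c}\Bigr\rVert_\tau^2
 \geq\kappa\ip f{\Lop f}_\tau.
\]
Thus every nonzero eigenvalue of $\Lop$ is at least $\kappa$. By
Lemma~\ref{lem:clear}, only constants lie in its kernel. Since
$a_v\leq q$, we conclude that
$\kappa\Var_\tau f\leq\ip f{\Lop f}_\tau\leq q\sum_{v\in U}\norm{f-P_vf}_\tau^2$.
\end{proof}

\section{Spectral independence}
\label{sec:si}

The rows and columns of $\Psi^\tau$ are the pairs $(v,c)$ with $v$ free and
$\mu^\tau(\sigma_v=c)>0$, and
\[
 \Psi^\tau\bigl((u,c),(v,d)\bigr)=\one_{u\neq v}
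 \bigl(\mu^\tau(\sigma_v=d\mid\sigma_u=c)-\mu^\tau(\sigma_v=d)\bigr).
\]

\begin{corollary}
\label{cor:si}
Let $\tau$ be a feasible pinning with free set $U\neq\varnothing$, and let
$W\subseteq U$ consist of the vertices that have a free neighbor. If $h_v$
is a function of $\sigma_v$ for each $v\in U$, then, summing over ordered
pairs,
\begin{equation}
 \sum_{\substack{u,v\in U\\u\neq v}}\Cov_\tau(h_u,h_v)
 \leq\eta\sum_{v\in W}\Var_\tau h_v.
 \label{eq:si}
\end{equation}
In particular, $\lambda_{\max}(\Psi^\tau)\leq\eta$.
\end{corollary}
\begin{proof}
The color of a vertex in $U\setminus W$ is independent of all other colors.
The left side therefore equals $\Var_\tau h-\sum_{v\in W}\Var_\tau h_v$,
where $h=\sum_{v\in W}h_v$. Lemma~\ref{lem:poincare}
and~\eqref{eq:projection} give $\Var_\tau h\leq C\sum_{v\in W}\Var_\tau h_v$,
and $C-1=\eta$. Finally, $\Psi^\tau$ is self-adjoint for the inner product
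$\sum_{v\in U}\ip{h_v}{h'_v}_\tau$, and its quadratic form is the left side
of~\eqref{eq:si}.
\end{proof}

\section{Entropy and mixing by a two-site recursion}
\label{sec:mix}

\subsection{Two-site estimates}

Fix $f:\Omega\to(0,\infty)$ with $\E f=1$. For $S\subseteq V$, let
$f_S=\E[f\mid\sigma_S]$, and abbreviate $S\cup\{v\}$ to $S+v$. For
$v\notin S$, we measure the effect of revealing $v$ after $S$ in two ways:
\[
 D(v\mid S)=\Ent f_{S+v}-\Ent f_S=\E\Bigl[f\log\frac{f_{S+v}}{f_S}\Bigr],
 \qquad
 X_{S,v}=\frac{f_{S+v}-f_S}{\sqrt{f_S}}.
\]
Applying $\log z\leq z-1$ to $z=\sqrt{y/x}$ gives
$(\sqrt x-\sqrt y)^2\leq x\log(x/y)-x+y$. Hence we have the classical bound
\begin{equation}
 \bigl\lVert\sqrt{f_{S+v}}-\sqrt{f_S}\bigr\rVert^2\leq D(v\mid S).
 \label{eq:hellinger}
\end{equation}

\begin{lemma}
\label{lem:two-site}
For distinct $u,v\notin S$,
\begin{align}
 D(v\mid S)-D(v\mid S+u)&\leq\ip{X_{S,u}}{X_{S,v}},
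 \label{eq:loss}\\
 \norm{X_{S,v}}^2&\leq\frac{4C}b\bigl(D(v\mid S+u)+D(u\mid S+v)\bigr).
 \label{eq:charge}
\end{align}
\end{lemma}
\begin{proof}
Let $T=S+u+v$. By $\log z\leq z-1$, the left side of~\eqref{eq:loss} is
\[
 \E\Bigl[f_T\log\frac{f_{S+u}f_{S+v}}{f_Sf_T}\Bigr]
 \leq\E\Bigl[\frac{f_{S+u}f_{S+v}}{f_S}\Bigr]-1=\ip{X_{S,u}}{X_{S,v}}.
\]

For~\eqref{eq:charge}, condition on $\sigma_S=\tau$. Then $f_S$ is a
constant, equal to the mean of $f_{S+v}$, so Lemma~\ref{lem:clear} gives
$f_{S+v}\leq f_S/b$. It follows that
\begin{align*}
 \frac{\Var_\tau f_{S+v}}{f_S}
 &\leq\frac4b\Var_\tau\sqrt{f_{S+v}}
 \leq\frac4b\Var_\tau\sqrt{f_T}\\
 &\leq\frac{4C}b\Bigl(\bigl\lVert\sqrt{f_T}-\sqrt{f_{S+u}}\bigr\rVert_\tau^2
 +\bigl\lVert\sqrt{f_T}-\sqrt{f_{S+v}}\bigr\rVert_\tau^2\Bigr).
\end{align*}
The first step holds because squaring is $2\sqrt{f_S/b}$-Lipschitz on the
range of $\sqrt{f_{S+v}}$. In the second, both square roots have second
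moment $f_S$, and the mean of $\sqrt{f_{S+v}}$ is at least that of
$\sqrt{f_T}$ by Jensen's inequality. The third is
Lemma~\ref{lem:poincare} with~\eqref{eq:projection}, since $f_T$ depends on
no free vertex other than $u$ and $v$. Now average over $\sigma_S$ under
$\mu$ and apply~\eqref{eq:hellinger}.
\end{proof}

\subsection{The recursion}

\begin{theorem}[Entropy tensorization]
\label{thm:entropy}
Every $f:\Omega\to[0,\infty)$ satisfies
\[
 \Ent f\leq e^K\sum_{v\in V}\bigl(\Ent f-\Ent P_vf\bigr).
\]
\end{theorem}
\begin{proof}
By continuity and homogeneity, assume $f>0$ and $\E f=1$. Let
$v_1,\dots,v_n$ be a uniformly random ordering of $V$, write $\Av$ for the
average over orderings, and put
\[
 \delta_j=\Av\,D(v_j\mid\{v_1,\dots,v_{j-1}\})\geq0.
\]
The increments telescope, and $f_{V\setminus\{v\}}=P_vf$. Thus
\[
 \sum_{j=1}^n\delta_j=\Ent f,\qquad
 n\delta_n=\sum_{v\in V}\bigl(\Ent f-\Ent P_vf\bigr).
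\]
It suffices to prove
\begin{equation}
 \delta_j\leq\Bigl(1+\frac Kn\Bigr)\delta_{j+1}\qquad(1\leq j<n),
 \label{eq:recursion}
\end{equation}
since then $\delta_j\leq e^K\delta_n$ for every $j$.

Fix $j$ and write $S=\{v_1,\dots,v_{j-1}\}$, $u=v_j$, and $v=v_{j+1}$.
Given $S$, the pair $(u,v)$ is a uniform ordered pair of distinct vertices
outside $S$. In particular, $\Av D(v\mid S)=\delta_j$ and
$\Av D(v\mid S+u)=\delta_{j+1}$. Let $r$ be the number of neighbors of $v$
outside $S$. Once $\sigma_S$ is fixed, each $X_{S,w}$ is a centered function
of $\sigma_w$. So~\eqref{eq:loss}, followed by~\eqref{eq:si} averaged over
$\sigma_S$, gives
\[
 \delta_j-\delta_{j+1}\leq\Av\ip{X_{S,u}}{X_{S,v}}
 \leq\eta\,\Av\Bigl[\frac{\min\{1,r\}}{n-j}\norm{X_{S,v}}^2\Bigr].
\]
Since $n\min\{1,r\}\leq(n-j)+jr$, and $u$ is uniform among $n-j$ vertices
given $S$ and $v$,
\[
 \frac{\min\{1,r\}}{n-j}\leq\frac1n\Bigl(1+\frac{jr}{n-j}\Bigr)
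 =\frac1n\,\Av\bigl[1+j\one_{u\sim v}\bigm|S,v\bigr].
\]
Therefore
\begin{align*}
 \delta_j-\delta_{j+1}
 &\leq\frac\eta n\,\Av\bigl[(1+j\one_{u\sim v})\norm{X_{S,v}}^2\bigr]\\
 &\leq\frac{8\eta C}{bn}\,\Av\bigl[(1+j\one_{u\sim v})D(v\mid S+u)\bigr]\\
 &\leq\frac{8\eta C(1+\Delta)}{bn}\,\delta_{j+1}.
\end{align*}
The second line uses~\eqref{eq:charge}, whose two terms contribute equally
because $u$ and $v$ are exchangeable given $S$. For the third, condition on
$v$ and the \emph{set} $S+u$. This fixes $D(v\mid S+u)\geq0$ and leaves $u$
uniform among $j$ vertices, at most $\Delta$ of which are adjacent to $v$.

Finally, $\eta q=(\Delta+4)C$, so~\eqref{eq:constants} gives
\[
 \frac{8\eta C(1+\Delta)}b=8(\Delta+4)(\Delta+1)^3C^2\leq K.
\]
This proves~\eqref{eq:recursion}.
\end{proof}

\subsection{Mixing for every palette}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:poincare} and Corollary~\ref{cor:si}
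give~\eqref{eq:main-gap}. For $f>0$, Jensen's inequality gives
$P_v\log f\leq\log P_vf$, and hence
$\ip f{(I-P_v)\log f}\geq\Ent f-\Ent P_vf$. Averaging over $v$ and applying
Theorem~\ref{thm:entropy} proves~\eqref{eq:main-mlsi}.

As an average of orthogonal projections, $P_\GL$ has no negative
eigenvalue. The density of a point mass has variance at most
$|\Omega|\leq q^n$. By~\eqref{eq:tv} and the gap bound, the distance to
$\mu$ after $t$ steps is at most $\frac12q^{n/2}e^{-t\kappa/(nq)}$. This
gives the second bound in~\eqref{eq:main-mix}.

For the first bound, convexity and Theorem~\ref{thm:entropy} show that
every density $f$ satisfies
\begin{equation}
 \Ent P_\GL f\leq\frac1n\sum_v\Ent P_vf
 \leq\Bigl(1-\frac{e^{-K}}n\Bigr)\Ent f.
 \label{eq:decay}
\end{equation}
Start from any coloring and run $s=\lceil n\log(2n/\varepsilon)\rceil$
steps. The probability that some vertex is never selected is at most
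$ne^{-s/n}\leq\varepsilon/2$. Condition on any sequence of $s$ selections
that includes every vertex. To end at a given coloring, the last update of
each vertex must choose one prescribed color, which has probability at most
$1/(q-\Delta)$ given the past. The conditional law at time $s$ thus has
density at most $(q/(q-\Delta))^n\leq e^{n\Delta}$, and this density has
entropy at most $n\Delta$. By~\eqref{eq:decay} and~\eqref{eq:tv}, a further
\[
 t=\Bigl\lceil e^Kn\log\frac{2n(\Delta+1)}{\varepsilon^2}\Bigr\rceil
\]
steps bring this law within $\varepsilon/2$ of $\mu$. Averaging over the
selections gives $t_\mix(P_\GL,\varepsilon)\leq s+t$. With
$\ell=\log(n/\varepsilon)\geq\log2$, we have $s\leq4n\ell$ and
$t\leq\bigl((\Delta+3)e^K+2\bigr)n\ell$, so $s+t\leq C_\Delta n\ell$.
\end{proof}

\section{Limitations and further questions}
\label{sec:questions}

The requirement $q\geq\Delta+5$ comes from the diagonal case
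of~\eqref{eq:pair}, exactly as in~\cite{Haqi}, and we have not lowered it.
The proof of Theorem~\ref{thm:entropy} uses only bounded degree, the Markov
property, and Poincar\'e and marginal bounds under all pinnings. It would
therefore turn conditional gaps of order $1/k$ for a smaller palette into
$O(n\log n)$ mixing at bounded degree.

Our $C_\Delta$ is exponential in a polynomial of $\Delta$. The gain
over~\cite{Haqi} comes from the polynomial marginal bound in
Lemma~\ref{lem:clear}, which would also improve the constant obtained
from~\cite{CLV}. The recursion accumulates a factor $e^K$, so it does not
decide whether $C_\Delta$ can be polynomial in $\Delta$ at $q=\Delta+5$.

\end{document}
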